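# The limits of generality in learning propositional answer set programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-monotonic logic-based learning; Answer Set Programming; Generality of learning frameworks; Boolean hierarchy

## Abstract

Law, Russo and Broda showed that Context-dependent Learning from Ordered Answer Sets is more general than five other frameworks for learning answer set programs, and no more complex than cautious induction. We determine how much further generality can be raised at this complexity. We consider propositional programs without disjunction and *observational* frameworks, whose tasks depend only on the answer sets of a program and their ordering, as seen through finitely many atoms and the contexts over them. All six frameworks are observational. We introduce *Learning from Tuples of Answer Sets*, which is strictly more general than all six under many-to-many-distinguishability, while verification remains DP-complete and satisfiability remains $\Sigma_2^P$-complete. We then prove a matching lower bound: unless the polynomial hierarchy collapses, every observational framework with verification in DP strongly reduces to the new one. Under the same assumption, we identify a most general observational framework for NP and for each even level of the Boolean hierarchy, and show that no observational framework with verification in NP can distinguish a hypothesis containing a hard constraint from the same hypothesis without it. If observationality is dropped, there is no most general framework with verification in DP.

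## 1. Introduction

In Inductive Logic Programming (ILP), a learner looks for a hypothesis that explains some examples in the presence of background knowledge. Under the answer set semantics a program can have many answer sets, ranked by weak constraints, so there are many reasonable notions of example. These have led to brave and cautious induction ($ILP_b$, $ILP_c$) [2], induction of stable models ($ILP_{sm}$) [3], and Learning from Answer Sets with its ordered and context-dependent extensions ($ILP_{LAS}$, $ILP_{LOAS}$, $ILP^{context}_{LOAS}$) [1,4].

Law, Russo and Broda [1] compared these six frameworks in two ways. First, they classified the propositional problems of *verification* (is a given hypothesis a solution?) and *satisfiability* (is there a solution?). Both are NP-complete for $ILP_b$ and $ILP_{sm}$. For the other four, they are DP-complete and $\Sigma_2^P$-complete respectively. Second, they measured generality by the hypotheses that a framework can tell apart, and found $ILP^{context}_{LOAS}$ to be the most general. Much generality can therefore be gained at no cost in complexity. They left open whether one should go further under their finest measure, many-to-many-distinguishability [1, Section 5.4.1].

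In this paper, we find the point at which these free gains end. We work with propositional programs without disjunction, as the complexity results of [1] do. To reason about frameworks that have not yet been proposed, we isolate a property of the existing ones. Each task has a finite vocabulary, and it treats two programs alike if their answer sets correspond, in the same order, in all contexts over that vocabulary. Other atoms may be used freely for invented concepts. We call such frameworks *observational*. The definition puts no restriction on the form of an example, and it allows a task to count answer sets or to refer to optimal ones.

We introduce *Learning from Tuples of Answer Sets* ($ILP_{LTAS}$), in which an example states a relationship between several answer sets. Our results are as follows.

1. $ILP_{LTAS}$ has the same complexity as $ILP^{context}_{LOAS}$ for both decision problems. Under many-to-many-distinguishability, an infinite strict hierarchy of frameworks lies between the two (Theorems 1 and 4).
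2. Unless coNP $\subseteq$ NP/poly, which would collapse the polynomial hierarchy, every observational framework with verification in DP strongly reduces to $ILP_{LTAS}$. The fragment with only positive examples has the same status for NP. The version that tolerates $d$ uncovered examples has it for level $2d+2$ of the Boolean hierarchy (Theorem 3).
3. Any framework that is at least as general as $ILP_{LAS}$ and has closed many-to-many-distinguishability, for possibly infinite sets of hypotheses, has a verification problem that is hard for every level of the Boolean hierarchy. Closure can be achieved with verification in $\Theta_2^P$ and satisfiability still in $\Sigma_2^P$ (Theorem 5).
4. Without observationality, no framework with verification in DP is most general (Theorem 6).

The limits in the second result have a single cause. It was shown in [1, Proposition 10] that brave induction cannot learn hard constraints. We show, under the same complexity assumption, that every observational framework with verification in NP has this limitation, and that it is the only limitation NP imposes. In the same sense, DP imposes only one limitation: a solution that is spoiled by adding hard constraints cannot be repaired by adding more.

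Section 2 gives the background and Section 3 defines the frameworks. Sections 4 and 5 treat complexity and generality. We end with related work and open questions.

## 2. Background

### 2.1. Answer Set Programming

We fix a countably infinite set of propositional atoms. A *body* is a finite set of literals $\mathtt{a}$ and $\mathtt{not\ a}$. A *program* is a finite set of normal rules `h :- body`, hard constraints `:- body`, choice rules `l{h1,...,hk}u :- body` and weak constraints `:~ body.[w@l,t]`. A *context* is a program without weak constraints. An *interpretation* is a finite set of atoms. It is a *model* of $P$ if it classically satisfies all rules of $P$ other than the weak constraints.

We use the reduct of [1]. To form $P^A$, discard the weak constraints and the rules with a negated body atom in $A$, and delete the remaining negative literals. Give the head $\bot$ to each hard constraint and to each choice rule whose bounds $A$ violates. Replace every other choice rule by one normal rule for each of its head atoms in $A$. The interpretation $A$ is an *answer set* of $P$ if it is the least model of $P^A$, where $\bot$ is an atom belonging to no interpretation. The set of answer sets is $AS(P)$.

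The *score* of an interpretation at level $l$ is the sum of $w$ over the distinct tuples $(w,l,t)$ of weak constraints whose bodies it satisfies. We write $A\succ_P A'$ if the scores differ at some level and $A$ has the lower score at the highest such level. Interpretations with equal scores at all levels are *tied*, and $\succ_P$ linearly orders the classes of tied interpretations.

We need four standard facts.

- **(F1)** Both $A\in AS(P)$ and $A\succ_P A'$ are decidable in polynomial time.
- **(F2)** If $K$ is a set of hard constraints, then $AS(P\cup K)$ consists of the members of $AS(P)$ that violate no constraint in $K$.
- **(F3)** Every answer set of $P\cup C$ is a model of $P$. Every model $A$ of $P$ is an answer set of $P\cup\{\mathtt{a.}\mid \mathtt a\in A\}$.
- **(F4)** (Splitting [5].) Suppose that no head atom of $R$ occurs in $P$. Let $R_A$ be $R$ with each atom that is not a head atom of $R$ replaced by its truth value in $A$. Then $AS(P\cup R)=\{A\cup X\mid A\in AS(P),\ X\in AS(R_A)\}$.

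For a CNF formula $\varphi$ and an atom $\mathtt g$ not in $\varphi$, the program $Check(\mathtt g,\varphi)$ has the rule `0{x}1 :- g` for each variable $\mathtt x$ of $\varphi$. For each clause, it has a hard constraint whose body consists of $\mathtt g$ and the complements of the literals of the clause. When $\mathtt g$ is true, these rules generate exactly the satisfying assignments of $\varphi$. When $\mathtt g$ is false, they have no effect.

### 2.2. Complexity theory

A language $L$ is in $BH_m$, level $m\geq1$ of the *Boolean hierarchy*, if there are NP languages $L_1\supseteq\dots\supseteq L_m$ such that $L$ consists of the strings lying in an odd number of them. Thus $BH_1=\mathrm{NP}$ and $BH_2=\mathrm{DP}$. The class $\Theta_2^P$ is polynomial time with non-adaptive queries to NP. Hardness refers to polynomial many-one reductions, under which all these classes are closed. We use the following results.

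- $BH_{2r}$ consists of the unions of $r$ languages in DP [6].
- Call a list $\varphi_1,\dots,\varphi_{2r}$ of CNF formulas *sorted* if its satisfiable members come first. Deciding whether a sorted list has an odd number of satisfiable members is $BH_{2r}$-hard for fixed $r$, and $\Theta_2^P$-hard when $r$ varies [7].
- The polynomial hierarchy collapses if the Boolean hierarchy collapses [8], and also if coNP $\subseteq$ NP/poly [9].
- There are a polynomial $q$ and a randomised polynomial-time map on CNF formulas with the following properties [10]. Unsatisfiable formulas always go to unsatisfiable formulas. A satisfiable formula of length $n$ goes to a formula with exactly one satisfying assignment with probability at least $1/q(n)$.

### 2.3. Well-quasi-orders

A quasi-order is a *well-quasi-order* if every infinite sequence $x_1,x_2,\dots$ has indices $i<j$ with $x_i\le x_j$. By Dickson's lemma, the componentwise order on $\mathbb N^t$ is one. Higman's lemma [11] states that the finite words over a well-quasi-order are well-quasi-ordered, where $u_1\dots u_r\le v_1\dots v_s$ if there are $i_1<\dots<i_r$ with $u_j\le v_{i_j}$ for all $j$.

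## 3. Learning frameworks

### 3.1. Notation and terminology

A *framework* $\mathcal F$ specifies which finite strings $E$ are collections of examples, and assigns to each a class $Acc_{\mathcal F}(E)$ of accepted programs. We say that $\mathcal F$ *defines* these classes. A *task* $\langle B,S_M,E\rangle$ also has a background program $B$ and a finite hypothesis space $S_M$. Its *solutions* are the $H\subseteq S_M$ with $B\cup H\in Acc_{\mathcal F}(E)$. As in [1], solutions need not be shortest, and generality is studied for tasks $\langle B,E\rangle$ in which every program is a hypothesis.

The *many-to-many-distinguishability class* $\mathcal D^m_m(\mathcal F)$ contains $\langle B,S_1,S_2\rangle$ if some task with background $B$ has every member of $S_1$, and no member of $S_2$, as a solution. The two sets may be infinite. The class $\mathcal D^1_m(\mathcal F)$ is the case where $S_1$ is a singleton and $S_2$ is finite, and $\mathcal D^1_1(\mathcal F)$ is the case of two singletons.

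$\mathcal F$ *strongly reduces* to $\mathcal G$, written $\mathcal F\to_{sr}\mathcal G$, if each $\mathcal F$ task has the same solutions as some $\mathcal G$ task with the same background. This is equivalent to $\mathcal D^m_m(\mathcal F)\subseteq\mathcal D^m_m(\mathcal G)$ [1, Proposition 24]. Taking $B=\emptyset$ shows that it holds exactly when $\mathcal G$ defines every class that $\mathcal F$ defines. Unless another measure is named, "general" refers to this ordering.

Note that $P\in Acc_{\mathcal F}(E)$ if and only if $\emptyset$ is a solution of $\langle P,\emptyset,E\rangle$. Each class defined by $\mathcal F$ therefore reduces both to verification and to satisfiability for $\mathcal F$.

### 3.2. Framework definitions

We first recall $ILP^{context}_{LOAS}$. A *context-dependent partial interpretation* (CDPI) consists of finite sets of atoms $e^{inc}$, $e^{exc}$ and a context $C$. Its *witnesses* for $P$ are the $A\in AS(P\cup C)$ that include $e^{inc}$ and are disjoint from $e^{exc}$. A positive example is a CDPI that must have a witness, and a negative example is one that must have none. An ordering example consists of two positive examples and an operator from $<,>,=,\le,\ge,\ne$, interpreted through $\succ_P$. A brave ordering must hold for some pair of witnesses, and a cautious ordering for every pair. The other five frameworks translate into this one in polynomial time, keeping the background and the solutions [1, proof of Proposition 9].

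The new framework allows an example to relate any number of answer sets.

**Definition 1.** A *tuple example* is a triple $\tau=\langle k,\mathcal C,\Phi\rangle$. Here $k\ge0$, written in unary, is the *width*, $\mathcal C$ is a finite set of contexts, and $\Phi$ is a Boolean combination of *true* and of tests
$$\mathtt a\in X_i,\qquad X_i\in AS(C),\qquad X_i\succ X_j,\qquad X_i=X_j,$$
where $\mathtt a$ is an atom, $C\in\mathcal C$ and $1\le i,j\le k$. A program $P$ *realises* $\tau$ if there are $A_1,\dots,A_k\in\bigcup_{C\in\mathcal C}AS(P\cup C)$ that satisfy $\Phi$, reading $X_i$ as $A_i$, $AS(C)$ as $AS(P\cup C)$, and $\succ$ as $\succ_P$.

**Definition 2.** The examples of a *Learning from Tuples of Answer Sets* ($ILP_{LTAS}$) task are two finite lists $E^+$ and $E^-$ of tuple examples. A program *covers* a member of $E^+$ if it realises it, and a member of $E^-$ if it does not. It is accepted if it covers every example. We use four variants.

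- In $ILP^{+}_{LTAS}$, the list $E^-$ is empty.
- In $ILP_{LTAS(k)}$, all examples have width at most $k$.
- In $ILP^{[d]}_{LTAS}$, a program is accepted if at most $d$ examples are uncovered. So $ILP^{[0]}_{LTAS}=ILP_{LTAS}$.
- In $ILP^{[*]}_{LTAS}$, the bound $d$ is supplied with the examples.

**Example 1.** Suppose that a learned access policy must give an unambiguous decision in a situation $C$, although we do not know which decision is right. This is expressed by the negative example
$$\langle 2,\ \{C\},\ \mathtt{permit}\in X_1\wedge\mathtt{permit}\notin X_2\rangle .$$

**Example 2.** Let $C=\{\mathtt{p.}\}$, and take the positive example $\langle 1,\{\emptyset,C\},\ X_1\in AS(C)\wedge X_1\notin AS(\emptyset)\rangle$. The empty program realises it, and the program `0{p}1.` does not. So $ILP^+_{LTAS}$ can exclude an unwanted choice rule. $ILP_{sm}$ cannot do so here, because the only answer set of the empty program is also an answer set of the choice rule.

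**Proposition 1.** $ILP^{context}_{LOAS}\to_{sr}ILP_{LTAS(2)}$ and $ILP_{sm}\to_{sr}ILP^+_{LTAS}$, by polynomial-time translations.

**Proof.** Being a witness of a CDPI is a conjunction of tests and negated tests. Positive and negative examples therefore become tuple examples of width 1 with the same sign. This also settles $ILP_{sm}$, which has only positive examples, with empty contexts. Each ordering operator is a Boolean combination of $X_1\succ X_2$ and $X_2\succ X_1$. A brave ordering becomes a positive example describing two witnesses that satisfy the operator. A cautious ordering becomes a negative example describing two witnesses that violate it. □

### 3.3. Observational frameworks

We now describe what can be seen of a program through a finite set $V$ of atoms. A context is *over $V$* if all its atoms are in $V$.

**Definition 3.** Let $AS_V(P)$ be the union of the sets $AS(P\cup C)$ for all contexts $C$ over $V$. The *type* of $A\in AS_V(P)$ is the pair
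$$\langle A\cap V,\ \{C\text{ over }V\mid A\in AS(P\cup C)\}\rangle .$$
A map $f:AS_V(P)\to AS_V(Q)$ is *faithful* if it preserves types and, for all $A$ and $A'$, we have $A\succ_P A'$ if and only if $f(A)\succ_Q f(A')$. We write $P\le_V Q$ if there is a faithful injection, and $P\approx_V Q$ if there is a faithful bijection.

The set $AS_V(P)$ is finite, as its members are subsets of $V\cup Atoms(P)$. A choice bound in a context over $V$ can be moved into the range $[-1,|V|+1]$ without changing any reduct. Finitely many contexts thus represent all contexts over $V$, and only finitely many types occur for each $V$. The relation $\approx_V$ is a variant, with preferences, of relativised and visible strong equivalence [12,13].

**Definition 4.** A class of programs is *observable* if it is closed under $\approx_V$ for some finite $V$. A framework is *observational* if every class that it defines is observable. The set $V$ may depend on the class.

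**Proposition 2.** The six frameworks of [1] and all the frameworks of Definition 2 are observational.

**Proof.** Let $V$ contain the atoms of a tuple example $\tau$. A faithful injection preserves the truth value of every test in $\tau$, so if $P\le_V Q$ and $P$ realises $\tau$, then so does $Q$. Hence, when $V$ contains all atoms of the examples, programs related by $\approx_V$ cover the same examples. The claim for the six frameworks follows from Proposition 1. □

Observational tasks can also demand a unique answer set (as in [1, Example 14]), an even number of answer sets, or an optimal answer set containing a given atom. What the definition excludes is dependence on syntax or on the values of auxiliary atoms.

**Example 3.** Consider the requirement that the exact interpretation $\{\mathtt p\}$ is not an answer set. It rejects the program `0{p}1.`, but accepts it once an irrelevant fact `h.` is added. For any finite $V$ we can choose $\mathtt h\notin V\cup\{\mathtt p\}$, and the two programs are then related by $\approx_V$. So this requirement is not observable.

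## 4. Complexity

This section classifies the new frameworks and states the lemma behind our lower bound. The proofs of the propositions and of the lemma are in Appendix A.1.

**Table 1.** Each problem is complete for the class shown.

| Framework | Verification | Satisfiability |
|---|---|---|
| $ILP_b$, $ILP_{sm}$ [1] | NP | NP |
| $ILP_c$, $ILP_{LAS}$, $ILP_{LOAS}$, $ILP^{context}_{LOAS}$ [1] | DP | $\Sigma_2^P$ |
| $ILP^+_{LTAS}$ | NP | NP |
| $ILP_{LTAS}$ | DP | $\Sigma_2^P$ |
| $ILP^{[d]}_{LTAS}$ | $BH_{2d+2}$ | $\Sigma_2^P$ |
| $ILP^{[*]}_{LTAS}$ | $\Theta_2^P$ | $\Sigma_2^P$ |

### 4.1. Verification and satisfiability

**Proposition 3.** Each problem in the last four rows of Table 1 belongs to the class shown.

**Proposition 4.** Verification is $BH_{2d+2}$-hard for $ILP^{[d]}_{LTAS}$ and $\Theta_2^P$-hard for $ILP^{[*]}_{LTAS}$.

**Theorem 1.** The completeness results in the last four rows of Table 1 hold.

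**Proof.** Membership is Proposition 3. By Proposition 1, $ILP^+_{LTAS}$ inherits the hardness of $ILP_{sm}$, and $ILP_{LTAS}$ inherits that of $ILP^{context}_{LOAS}$. Listing each example $d+1$ times turns an $ILP_{LTAS}$ task into an $ILP^{[d]}_{LTAS}$ task with the same solutions. This gives the remaining hardness results for satisfiability, and Proposition 4 gives those for verification. □

### 4.2. Formulas with at most one satisfying assignment

An observational task may be sensitive to the number of answer sets. A reduction that works for all such tasks must therefore control this number, and ours will use only formulas with at most one satisfying assignment. Call $(\varphi_1,\dots,\varphi_m)$ a *$j$-list*, for $0\le j\le m$, if the first $j$ formulas each have exactly one satisfying assignment and the others have none.

**Lemma 1.** Let $m\ge1$. Suppose that some language in $BH_m$ contains every $j$-list of length $m$ with $j$ even, and none with $j$ odd. Then coNP $\subseteq$ NP/poly.

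## 5. Generality

We first determine what a single tuple example can express. We then characterise the classes defined by the new frameworks, and show that any other observable class is harder to verify.

### 5.1. The power of a tuple example

Up to $\approx_V$, moving down in the order $\le_V$ is the same as adding hard constraints.

**Lemma 2.** Let $V$ be a finite set of atoms.

1. $Q\cup K\le_V Q$ for every program $Q$ and finite set $K$ of hard constraints.
2. If $R_0\le_V\dots\le_V R_m$, then there are finite sets $K_0\supseteq\dots\supseteq K_m=\emptyset$ of hard constraints such that $R_j\approx_V R_m\cup K_j$ for each $j$.

**Proof.** By (F2), $AS_V(Q\cup K)$ consists of the members of $AS_V(Q)$ that satisfy $K$, and these keep their types and scores. This proves (1).

For (2), compose the given injections, and let $I_j$ be the resulting image of $AS_V(R_j)$ in $AS_V(R_m)$. Then $I_0\subseteq\dots\subseteq I_m=AS_V(R_m)$. Put $W=V\cup Atoms(R_m)$. For $A\subseteq W$, let $c_A$ be the constraint whose body contains the atoms of $A$ and the negations of the atoms of $W\setminus A$. The only subset of $W$ that violates $c_A$ is $A$. With $K_j=\{c_A\mid A\in AS_V(R_m)\setminus I_j\}$, we get $AS_V(R_m\cup K_j)=I_j$, with types and scores unchanged. □

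**Lemma 3.** For each finite $V$, the relation $\le_V$ is a well-quasi-order on programs.

**Proof.** The relation is clearly reflexive and transitive. Let $t$ be the number of types. List the classes of tied members of $AS_V(P)$ from best to worst, and replace each class by the vector in $\mathbb N^t$ that counts its members of each type. This gives a word $w(P)$ over $\mathbb N^t$.

Suppose that $w(P)\le w(Q)$. Then each class of $P$ can be injected, preserving types, into a class of $Q$, with distinct classes going to distinct classes in the same order. The union of these injections is faithful, so $P\le_V Q$. The claim now follows from the lemmas of Dickson and Higman. □

**Proposition 5.** A class $\mathcal U$ of programs is closed upwards under $\le_V$ for some finite $V$ if and only if it is the class of programs realising some tuple example.

**Proof.** The "if" direction was shown in the proof of Proposition 2.

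Let $\mathcal U$ be closed upwards. There are finitely many $R_1,\dots,R_r\in\mathcal U$ such that every member of $\mathcal U$ is above one of them. Otherwise we could choose an infinite sequence in $\mathcal U$ with no term above an earlier term, contrary to Lemma 3. If $r=0$, use the formula *false*. If some $AS_V(R_i)$ is empty, then $\mathcal U$ contains all programs, and we use width 0 and the formula *true*.

In the remaining case, let $\mathcal C$ be a finite set of representatives of the contexts over $V$. Enumerate $AS_V(R_i)$ as $A_1,\dots,A_{k_i}$. Let $\Phi_i$ state that $X_1,\dots,X_{k_i}$ are distinct, that each $X_j$ has the type of $A_j$, and that $X_j\succ X_{j'}$ holds exactly when $A_j\succ_{R_i}A_{j'}$. This is a finite conjunction of tests and negated tests. Members of $AS_V(P)$ satisfying it exist exactly when $R_i\le_V P$. Hence $\langle\max_i k_i,\ \mathcal C,\ \bigvee_i\Phi_i\rangle$ is the required example, since variables unused by $\Phi_i$ can take the value of $X_1$. □

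In particular, a program that realises a tuple example still does so after hard constraints are removed.

### 5.2. The most general observational frameworks

The following notion counts how often a task can change its verdict while hard constraints are removed.

**Definition 5.** An *alternating chain of length $m$* for a class $\mathcal K$ consists of a program $Q$ and finite sets $K_0\supseteq K_1\supseteq\dots\supseteq K_m=\emptyset$ of hard constraints, such that $Q\cup K_j\in\mathcal K$ if and only if $j$ is even.

**Proposition 6.** Let $\mathcal K$ be an observable class with no alternating chain of length $m\geq 1$. Then there are tuple examples $\tau_1,\dots,\tau_m$ such that:

1. every program that realises $\tau_{j+1}$ realises $\tau_j$; and
2. a program is in $\mathcal K$ if and only if it realises an odd number of them.

**Proof.** Let $\mathcal K$ be closed under $\approx_V$. For a program $P$, consider the sequences
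$$R_0\le_V\dots\le_V R_{s-1}\le_V P$$
in which $R_j\in\mathcal K$ exactly for even $j$. We allow $s=0$. If $s>m$, then Lemma 2 turns $R_0,\dots,R_m$ into an alternating chain of length $m$. So there is a largest such $s$, and it is at most $m$. Call it $depth(P)$.

If $depth(P)$ were even and $P\in\mathcal K$, we could extend a longest sequence by $P$ itself. We could do the same if $depth(P)$ were odd and $P\notin\mathcal K$. Hence $P\in\mathcal K$ exactly when $depth(P)$ is odd. Each class $\{P\mid depth(P)\ge j\}$ is closed upwards under $\le_V$, so Proposition 5 supplies a tuple example $\tau_j$ for it. □

This gives a description of the new frameworks that needs no complexity assumption.

**Theorem 2.** Let $\mathcal K$ be a class of programs and let $d\ge0$.

1. $ILP^+_{LTAS}$ defines $\mathcal K$ if and only if $\mathcal K$ is observable and has no alternating chain of length 1.
2. $ILP^{[d]}_{LTAS}$ defines $\mathcal K$ if and only if $\mathcal K$ is observable and has no alternating chain of length $2d+2$.

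**Proof.** We begin with necessity. Observability is Proposition 2. Along an alternating chain, the set of realised examples can only grow, which rules out a chain of length 1 in (1). In (2), the number of uncovered negative examples never falls, and the number of uncovered positive examples never rises. The latter must therefore fall at each step from a rejected program to an accepted one. A chain of length $2d+2$ has $d+1$ such steps. Its first program would then leave at least $d+1$ examples uncovered, although it is accepted.

For sufficiency in (1), apply Proposition 6 with $m=1$ and take $\tau_1$ as the only example. In (2), apply it with $m=2d+2$. Take $\tau_1,\tau_3,\dots,\tau_{2d+1}$ as positive examples and $\tau_2,\tau_4,\dots,\tau_{2d+2}$ as negative examples. A program that realises exactly $\tau_1,\dots,\tau_s$ leaves
$$d+1-\lceil s/2\rceil+\lfloor s/2\rfloor \tag{1}$$
examples uncovered. This number is $d$ for odd $s$ and $d+1$ for even $s$. □

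We now prove the lower bound. One alternating chain is enough, whatever the task does on other programs.

**Proposition 7.** If an observable class $\mathcal K\in BH_m$ has an alternating chain of length $m$, then coNP $\subseteq$ NP/poly.

**Proof.** Let $\mathcal K$ be closed under $\approx_V$, and fix a chain $Q,K_0,\dots,K_m$. Let $W=V\cup Atoms(Q\cup K_0)$. Given CNF formulas $\bar\varphi=(\varphi_1,\dots,\varphi_m)$, rename their variables so that they are pairwise disjoint and lie outside $W$. Take further new atoms $\mathtt g_1,\dots,\mathtt g_m$, and define
$$P(\bar\varphi)=Q\ \cup\ \bigcup_{i=1}^m\Big(\{\mathtt g_i \mathrel{\texttt{:-}} body(c)\mid c\in K_{i-1}\}\ \cup\ Check(\mathtt g_i,\varphi_i)\Big).$$
As the chain is fixed, this program can be built in polynomial time. We claim that $P(\bar\varphi)\approx_V Q\cup K_j$ whenever $\bar\varphi$ is a $j$-list.

Let $C$ be a context over $V$. By (F4), the answer sets of $P(\bar\varphi)\cup C$ are obtained as follows. Take $A\in AS(Q\cup C)$. For each $i$ such that $A$ violates some constraint in $K_{i-1}$, add $\mathtt g_i$ and the true variables of a satisfying assignment of $\varphi_i$. There are two cases.

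*Case 1: $A$ violates $K_j$.* Then $j<m$ and $\mathtt g_{j+1}$ is derived. Since $\varphi_{j+1}$ is unsatisfiable, $A$ has no extension.

*Case 2: $A$ satisfies $K_j$.* For $i>j$ we have $K_{i-1}\subseteq K_j$, so $\mathtt g_i$ is not derived. For $i\le j$, the formula $\varphi_i$ has exactly one satisfying assignment. So $A$ has exactly one extension $\hat A$, and it does not depend on $C$.

Thus the single map $A\mapsto\hat A$ is a bijection from $AS(Q\cup K_j\cup C)$ to $AS(P(\bar\varphi)\cup C)$ for every $C$ over $V$. The added atoms lie outside $V$ and occur in no weak constraint. The map is therefore a faithful bijection, which proves the claim.

The language $\{\bar\varphi\mid P(\bar\varphi)\in\mathcal K\}$ is in $BH_m$. By the claim, it contains a $j$-list exactly when $j$ is even. Lemma 1 completes the proof. □

**Theorem 3.** Assume that coNP $\not\subseteq$ NP/poly, and let $\mathcal F$ be an observational framework.

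1. If verification or satisfiability for $\mathcal F$ is in NP, then $\mathcal F\to_{sr}ILP^+_{LTAS}$.
2. If verification for $\mathcal F$ is in DP, then $\mathcal F\to_{sr}ILP_{LTAS}$.
3. If verification for $\mathcal F$ is in $BH_{2d+2}$, then $\mathcal F\to_{sr}ILP^{[d]}_{LTAS}$.

**Proof.** Let $\mathcal K$ be a class defined by $\mathcal F$, and let $m$ be $1$, $2$ or $2d+2$ respectively. By Section 3.1, $\mathcal K\in BH_m$. By Proposition 7, it has no alternating chain of length $m$. By Theorem 2, the stated framework defines it. □

Each of the three target frameworks is observational and meets the stated complexity bound (Proposition 2 and Theorem 1). Each is therefore a most general observational framework for its bound. The cases $m=1$ and $m=2$ of Proposition 7 can be stated directly in terms of hypotheses.

**Corollary 1.** Assume that coNP $\not\subseteq$ NP/poly. Let $\langle B,E\rangle$ be a task of an observational framework, and let $K$ and $K'$ be finite sets of hard constraints.

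1. If verification is in NP and $H\cup K$ is a solution, then $H$ is a solution.
2. If verification is in DP and both $H$ and $H\cup K\cup K'$ are solutions, then $H\cup K$ is a solution.

### 5.3. Distinguishability classes

We next compare the new frameworks with the existing ones. The proofs of the two propositions below are in Appendix A.2.

Write $P\equiv Q$ if $AS(P\cup C)=AS(Q\cup C)$ for every context $C$, and $\succ_P$ and $\succ_Q$ agree on the models of $P$. Write $P\sqsubseteq Q$ if $P\equiv Q\cup K$ for some finite set $K$ of hard constraints.

**Proposition 8.** Let $S_1$ and $S_2$ be finite sets of programs.

1. $\langle B,S_1,S_2\rangle\in\mathcal D^m_m(ILP^+_{LTAS})$ if and only if there are no $H\in S_1$ and $G\in S_2$ with $B\cup H\sqsubseteq B\cup G$.
2. $\langle B,S_1,S_2\rangle\in\mathcal D^m_m(ILP_{LTAS})$ if and only if there are no $H,H'\in S_1$ and $G\in S_2$ with $B\cup H\sqsubseteq B\cup G\sqsubseteq B\cup H'$.

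Under the two coarser measures, no observational framework of any complexity improves on [1].

**Proposition 9.** Every observational framework $\mathcal F$ satisfies $\mathcal D^1_1(\mathcal F)\subseteq\mathcal D^1_1(ILP^{context}_{LOAS})$ and $\mathcal D^1_m(\mathcal F)\subseteq\mathcal D^1_m(ILP^{context}_{LOAS})$.

Under many-to-many-distinguishability, however, there are infinitely many steps between $ILP^{context}_{LOAS}$ and the limit given by Theorem 3. We write $\subset$ for strict inclusion.

**Theorem 4.**

1. $\mathcal D^m_m(ILP^{context}_{LOAS})\subset\mathcal D^m_m(ILP_{LTAS(2)})\subset\mathcal D^m_m(ILP_{LTAS(3)})\subset\dots\subset\mathcal D^m_m(ILP_{LTAS})$.
2. $\mathcal D^m_m(ILP^{[d]}_{LTAS})\subset\mathcal D^m_m(ILP^{[d+1]}_{LTAS})$ for every $d\ge0$.

**Proof.** (1) The inclusions follow from Proposition 1 and Definition 2. For $k\ge1$, let
$$G_k=\{1\{\mathtt a_0,\dots,\mathtt a_k\}1.\},\qquad H_i=G_k\cup\{\texttt{:-}\ \mathtt a_i.\}\quad(0\le i\le k).$$
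The negative example $\langle k+1,\{\emptyset\},\bigwedge_{i=0}^k\mathtt a_i\in X_{i+1}\rangle$ accepts every $H_i$ and rejects $G_k$.

Now take examples of width at most $k$ that accept every $H_i$. The positive ones are realised by $H_0$, and hence by $G_k$. Suppose that $G_k$ realises a negative one. Each interpretation in the realising tuple is a model of $G_k$, so it contains exactly one of $\mathtt a_0,\dots,\mathtt a_k$. Some $\mathtt a_i$ is therefore in none of them. By (F2), the same tuple shows that $H_i$ realises the example, a contradiction. So $G_k$ is accepted, and width $k$ is weaker than width $k+1$.

For the first inclusion, take $k=1$ and an $ILP^{context}_{LOAS}$ task with empty background that accepts $H_0$ and $H_1$. The argument above shows that $G_1$ covers its positive examples, its brave orderings and its negative examples, the last of which have width 1. A cautious ordering relates two positive examples, so it has a pair of witnesses for $H_0$. These are tied, so the operator holds for tied pairs. All interpretations are tied under $G_1$, which therefore respects the ordering. So $G_1$ is accepted.

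(2) By Theorem 2, the inclusion holds because an alternating chain of length $2d+4$ yields one of length $2d+2$ when its first two sets are dropped. For strictness, let $\tau_i$ say that some answer set contains $\mathtt g_i$, for $1\le i\le 2d+4$. Make $\tau_i$ positive for odd $i$ and negative for even $i$, and allow $d+1$ uncovered examples. Put
$$Q=\{0\{\mathtt g_i\}1.\mid 1\le i\le 2d+3\},\qquad K_j=\{\texttt{:-}\ \mathtt g_i.\mid j+1<i\le 2d+3\}$$
for $0\le j\le 2d+2$. Then $Q\cup K_j$ realises exactly $\tau_1,\dots,\tau_{j+1}$. By the count in equation (1), with $d+1$ in place of $d$, it is accepted exactly when $j$ is even. This is an alternating chain of length $2d+2$, so $ILP^{[d]}_{LTAS}$ does not define the class. □

### 5.4. Discussion

#### 5.4.1. Closed many-to-many-distinguishability

Law, Russo and Broda ask whether a framework ought to have closed many-to-many-distinguishability [1, Section 5.4.1]. We can now say what this property costs. Following their description, call $\mathcal F$ *closed* if $\langle B,S_1,S\rangle,\langle B,S_2,S\rangle\in\mathcal D^m_m(\mathcal F)$ implies $\langle B,S_1\cup S_2,S\rangle\in\mathcal D^m_m(\mathcal F)$, and likewise for unions in the third component. As before, the sets may be infinite.

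**Theorem 5.**

1. If $\mathcal F$ is closed and $ILP_{LAS}\to_{sr}\mathcal F$, then verification for $\mathcal F$ is $BH_m$-hard for every $m$. It is therefore outside the Boolean hierarchy unless the polynomial hierarchy collapses. Here $\mathcal F$ need not be observational.
2. $ILP^{[*]}_{LTAS}$ is closed.

**Proof.** (1) Suppose that $\mathcal F$ defines $\mathcal K$ and $\mathcal K'$, and let $S$ be the complement of their union. Applying closure to $\langle\emptyset,\mathcal K,S\rangle$ and $\langle\emptyset,\mathcal K',S\rangle$ shows that $\mathcal F$ defines $\mathcal K\cup\mathcal K'$.

Let $\mathcal K_i$ consist of the programs with an answer set containing $\mathtt g_{2i-1}$ and none containing $\mathtt g_{2i}$. $ILP_{LAS}$ defines $\mathcal K_i$ with one positive and one negative example, so $\mathcal F$ defines $\mathcal K_1\cup\dots\cup\mathcal K_r$. For a sorted list $\bar\varphi$ of $2r$ formulas over disjoint new variables, put
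$$G(\bar\varphi)=\bigcup_{i=1}^{2r}\big(\{0\{\mathtt g_i\}1.\}\cup Check(\mathtt g_i,\varphi_i)\big). \tag{2}$$
Some answer set contains $\mathtt g_i$ exactly when $\varphi_i$ is satisfiable. So $G(\bar\varphi)$ lies in the union exactly when an odd number of the formulas are satisfiable. The union is thus $BH_{2r}$-hard.

(2) Take two classes defined by $ILP^{[*]}_{LTAS}$, using $r$ tuple examples in total. Membership in their union or intersection depends only on which of these examples are realised. So both are observable, and each step of an alternating chain for either must realise a further example. There is then no chain of length $2r+2$, and Theorem 2 shows that $ILP^{[r]}_{LTAS}$ defines both. The union gives closure in the second component, and the intersection gives closure in the third. □

#### 5.4.2. Frameworks that are not observational

One might hope to replace observationality by the weaker requirement that programs related by $\equiv$ are treated alike. Theorem 3 would then fail for every choice of target framework. The proof uses Žák's delayed diagonalisation [14].

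**Theorem 6.** For every framework $\mathcal F$ with verification in DP, there is a framework $\mathcal G$ with verification in DP such that the classes defined by $\mathcal G$ are closed under $\equiv$, and $\mathcal G\not\to_{sr}\mathcal F$.

**Proof.** Fix atoms $\mathtt a_1,\mathtt a_2,\dots$. Let $\iota(P)$ be the least $n$ such that $\{\mathtt a_n\}$ and $\emptyset$ are both models of $P$ or both non-models. Then $\iota(P)\le|Atoms(P)|+1$, and $\iota$ is computable in polynomial time. By (F3), it is invariant under $\equiv$. The program $Z_n=\{\texttt{:-}\ \mathtt a_j.\mid j<n\}$ has $\iota(Z_n)=n$.

List all strings as $E_1,E_2,\dots$ in order of length, and let strings that are not collections of examples accept nothing. Put $t_1=1$ and $t_{i+1}=2^{2^{t_i}}$. Given $P$, let $n=\iota(P)$, and find $i$ with $t_i\le n<t_{i+1}$. Define $\mathcal K$ by
$$P\in\mathcal K\iff\begin{cases}Z_{n+1}\in Acc_{\mathcal F}(E_i)&\text{if }n<t_{i+1}-1,\\ Z_{t_i}\notin Acc_{\mathcal F}(E_i)&\text{if }n=t_{i+1}-1.\end{cases}$$
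The first case is a verification instance of polynomial size. The second can be decided deterministically in time $2^{\mathrm{poly}(t_i)}$, which is polynomial in $n$. So $\mathcal K\in\mathrm{DP}$. Let $\mathcal G$ be the framework whose only class is $\mathcal K$.

Suppose that $\mathcal K=Acc_{\mathcal F}(E_i)$. By the first case, the programs $Z_{t_i},\dots,Z_{t_{i+1}-1}$ are all in $\mathcal K$ or all outside it. By the second, the last of them is in $\mathcal K$ exactly when the first is not. This is a contradiction. □

#### 5.4.3. The gap in the complexity of satisfiability

In Table 1, satisfiability is always either NP-complete or $\Sigma_2^P$-complete. For frameworks that do not count answer sets, there is a general reason for the jump. Say that $\mathcal F$ *ignores multiplicities* if, for each class $\mathcal K$ that it defines, there is a finite $V$ such that $P\in\mathcal K\Leftrightarrow Q\in\mathcal K$ whenever there is a faithful surjection from $AS_V(P)$ to $AS_V(Q)$. Such a framework is observational. The six frameworks of [1] ignore multiplicities, because their translations in Proposition 1 use no test $X_i=X_j$.

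**Proposition 10.** If $\mathcal F$ ignores multiplicities, then either $\mathcal F\to_{sr}ILP^+_{LTAS}$ or satisfiability for $\mathcal F$ is $\Sigma_2^P$-hard.

The proof is in Appendix A.2 and needs no complexity assumption.

## 6. Related work

The distinguishability classes, strong reductions and the two decision problems all come from [1], which compares a fixed list of frameworks. Later work adds penalties for noise [15] and new algorithms [16], while keeping CDPIs and orderings as the forms of example. We know of no earlier result that identifies a most general framework for learning answer set programs within a complexity bound. Conditions on several answer sets at once have been studied as reasoning problems, for instance in the search for similar or diverse solutions [17].

Theorem 3 has the form of Lindström's characterisation of first-order logic [18]: a language is shown to be maximal among those with certain abstract properties. The closest technical precedents are in the theory of leaf languages. Borchert, Kuske and Stephan [19] related existentially definable languages to NP. Glaßer and Travers [20] proved that each class definable by their machines with empty outputs is either contained in NP or contains coUP, with similar gaps for coNP, 1NP and co1NP. The idea of explaining membership in NP by monotonicity under a subword order belongs to that line of work. Counting alternations, as in Proposition 6, is a standard method for difference hierarchies [6,7] and for piecewise testable languages [21]. Our contribution is to identify the relevant order on programs, in the presence of contexts and preferences, as the addition of hard constraints, and to derive frameworks that meet the resulting bounds.

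Lemma 1 is in the spirit of Chang and Kadin's theorem that the polynomial hierarchy collapses if unique satisfiability is in co-DP [22]. We need a promise version at every level, so we give a direct proof. It combines a hybrid argument with the isolation theorem of [10] and the sampling of mixed strategies used by Lipton and Young [23].

## 7. Conclusion

We have determined how far the generality results of [1] can be improved by observational frameworks for propositional programs. Under one-to-one- and one-to-many-distinguishability, no improvement is possible. Under many-to-many-distinguishability, infinitely many improvements are possible at the same complexity, and they end at $ILP_{LTAS}$ unless the polynomial hierarchy collapses. Under that assumption, each two further levels of the Boolean hierarchy buy exactly the tolerance of one more uncovered example.

Strong reductions, as defined in [1], assert only that an equivalent task exists. Our use of Higman's lemma gives neither an algorithm for finding that task nor a bound on its size, and it is open whether the translation can be made efficient. It is also open whether there is a most general observational framework when only satisfiability in $\Sigma_2^P$ is required. We have not treated disjunctive programs or contexts with variables.

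## Appendix A. Proofs

### A.1. Proofs from Section 4

**Proof of Proposition 3.** Deciding whether a program realises a tuple example is in NP: guess the $k$ interpretations and evaluate the tests using (F1). For $ILP^+_{LTAS}$ we guess a tuple for each example, and for satisfiability we also guess $H\subseteq S_M$. Both problems are thus in NP.

At most $d$ examples are uncovered if and only if, for some $i\in\{0,\dots,d\}$, all but at most $i$ positive examples are realised and at most $d-i$ negative examples are realised. The first condition, together with $H\subseteq S_M$, is in NP. The second is in coNP. Verification for $ILP^{[d]}_{LTAS}$ is therefore a union of $d+1$ languages in DP, and lies in $BH_{2d+2}$.

When $d$ is part of the input, one non-adaptive NP query per example decides verification. Guessing $H$ before making these queries puts satisfiability in $\Sigma_2^P$ in all cases. □

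**Proof of Proposition 4.** Given a sorted list $\bar\varphi$ of $2d+2$ formulas, use the program $G(\bar\varphi)$ of equation (2) as background, with $S_M=H=\emptyset$. Let $\tau_i=\langle1,\{\emptyset\},\mathtt g_i\in X_1\rangle$ be positive for odd $i$ and negative for even $i$. If $s$ formulas are satisfiable, then exactly $\tau_1,\dots,\tau_s$ are realised. By the count in equation (1), at most $d$ examples are uncovered if and only if $s$ is odd. The construction is polynomial also when $d$ varies, so both claims follow from Section 2.2. □

**Proof of Lemma 1.** Let the language be given by NP languages $L_1\supseteq\dots\supseteq L_m$, and let $\delta(\bar\varphi)$ be the number of them that contain $\bar\varphi$. By assumption, every $j$-list satisfies
$$\delta(\bar\varphi)\equiv j+1\pmod 2. \tag{3}$$
Let $U_n$ and $N_n$ be the sets of formulas of at most $n$ bits with exactly one satisfying assignment and with none, respectively. Take $n$ large enough that both are non-empty.

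A *probe* $T$ consists of a position $i\in\{1,\dots,m\}$ and formulas from $U_n\cup N_n$ for the other $m-1$ positions. Put $T(\varphi)=1$ if inserting $\varphi$ at position $i$ gives a list in $L_i$, and $T(\varphi)=0$ otherwise. A probe has size polynomial in $n$, and the statement $T(\varphi)=1$ has an NP certificate.

*Step 1: for all distributions $\mu$ on $U_n$ and $\nu$ on $N_n$, some probe satisfies $\mathbb E_\nu T-\mathbb E_\mu T\ge1/m$.*

Let $D_j=\mu^j\times\nu^{m-j}$, which is a distribution on $j$-lists, and let $p_j=\Pr_{D_j}[\delta\ge j+1]$. By (3), $p_0=1$. Since $\delta\le m$, we have $p_m=0$. Hence $p_j-p_{j+1}\ge1/m$ for some $j<m$.

Membership in $L_{j+1}$ is equivalent to $\delta\ge j+1$, so it has probability $p_j$ under $D_j$. Under $D_{j+1}$, the value $\delta=j+1$ is excluded by (3), so the same event has probability $p_{j+1}$. The two product distributions differ only at position $j+1$, where $D_j$ uses $\nu$ and $D_{j+1}$ uses $\mu$. By averaging, the other positions can be fixed so that the difference remains at least $1/m$. This gives the probe.

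*Step 2: polynomially many probes separate $N_n$ from $U_n$.*

Consider the finite zero-sum game in which one player picks $(u,z)\in U_n\times N_n$, and the other picks a probe $T$ and receives $T(z)-T(u)$. Against a distribution on pairs, the expected payoff depends only on its two marginals. By Step 1 and the minimax theorem, some distribution on probes has expected payoff at least $1/m$ against every pair.

Draw $r=4m^2(n+1)$ probes $T_1,\dots,T_r$ independently from this distribution, and put $c(\varphi)=\sum_{\ell}T_\ell(\varphi)$. Payoffs lie in $[-1,1]$, so for a fixed pair Hoeffding's inequality gives
$$\Pr[c(z)\le c(u)]\le e^{-r/(2m^2)}=e^{-2(n+1)}.$$
There are fewer than $2^{2(n+1)}$ pairs. Some choice of probes therefore has $c(z)>c(u)$ for all pairs. Let $\theta=\min_{z\in N_n}c(z)$. The condition $c(\varphi)\ge\theta$ holds throughout $N_n$ and nowhere in $U_n$. With the probes and $\theta$ as advice, it is an NP condition: guess $\theta$ of the indices $\ell$ and a certificate for each.

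*Step 3: unsatisfiability is in NP/poly.*

Fix an input length $s$, and choose $(s+1)q(s)$ independent random strings for the map of [10]. For a satisfiable formula of length $s$, the probability that none of its images has exactly one satisfying assignment is at most $e^{-(s+1)}$. By a union bound, one choice of strings works for all satisfiable formulas of length $s$. Take these strings as advice, together with the advice of Step 2 for a polynomial bound $n$ on the lengths of the images.

Accept a formula if all its images $\varphi$ satisfy $c(\varphi)\ge\theta$. This is an NP condition. An unsatisfiable formula has all its images in $N_n$ and is accepted. A satisfiable formula has an image in $U_n$ and is rejected. □

### A.2. Proofs from Section 5

**Proof of Proposition 8.** If $P\equiv Q$, then by (F3) the identity map shows that $P\approx_V Q$ for every $V$. With Lemma 2, it follows that $P\sqsubseteq Q$ implies $P\le_V Q$ for every $V$. In that case $Q$ realises every tuple example that $P$ realises.

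This gives the necessity of both conditions. If $B\cup H\sqsubseteq B\cup G$, then $B\cup G$ covers every positive example that $B\cup H$ covers. If $B\cup G\sqsubseteq B\cup H'$, then it covers every negative example that $B\cup H'$ covers.

For sufficiency, we first show that $P\not\sqsubseteq Q$ implies $P\not\le_V Q$ for every $V$ that includes a suitable finite set. Let $K$ be a finite set of hard constraints with the same models as $P$. Since $P\not\equiv Q\cup K$, (F2) and (F3) give one of the following:

- a model $A$ of $P$ and a context $C$, such that $A$ is in exactly one of $AS(P\cup C)$ and $AS(Q\cup C)$; or
- models $A$ and $A'$ of $P$ on which $\succ_P$ and $\succ_Q$ differ.

Let $V$ include the atoms of $P$, of $Q$ and of these objects. All members of $AS_V(P)$ and $AS_V(Q)$ are then subsets of $V$, so a faithful map must send each interpretation to itself. By (F3), the models above belong to $AS_V(P)$. They show that no such map is faithful.

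As $S_1$ and $S_2$ are finite, we can choose one $V$ for which $\le_V$ and $\sqsubseteq$ agree on all the programs $B\cup H$ with $H\in S_1\cup S_2$. By Proposition 5, some tuple example $\tau^+$ is realised exactly by the programs above some $B\cup H$ with $H\in S_1$. Under the condition in (1), this positive example is enough.

For (2), add a negative example $\tau^-$ that is realised exactly by the programs above some $B\cup G$ such that $G\in S_2$ and $B\cup G$ realises $\tau^+$. Each $G\in S_2$ either fails $\tau^+$ or realises $\tau^-$, and so is rejected. Each $H'\in S_1$ realises $\tau^+$. If it also realised $\tau^-$, we would have $B\cup H\sqsubseteq B\cup G\sqsubseteq B\cup H'$ for some $H\in S_1$ and $G\in S_2$, which is excluded. □

**Proof of Proposition 9.** Suppose that $\mathcal F$ distinguishes $H$ from $G$ with background $B$, and put $P=B\cup H$ and $Q=B\cup G$. Then $P\not\equiv Q$, since otherwise $P\approx_V Q$ for every $V$. We now argue as in [1, Proposition 18].

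Suppose that some $A$ is in exactly one of $AS(P\cup C)$ and $AS(Q\cup C)$. Take the CDPI with context $C$ that specifies $A$ completely on the atoms of $P\cup Q\cup C$. Used as a positive example if $A\in AS(P\cup C)$, and as a negative example otherwise, it accepts $P$ and rejects $Q$.

If there is no such $A$, the programs have the same models by (F3), and compare two of them differently. Describe each of these two models by a positive CDPI that has its atoms as facts and specifies it completely on all atoms involved. Add a brave ordering with the operator from $<,=,>$ that holds under $P$. These examples accept $P$ and reject $Q$.

For finitely many unwanted hypotheses, take the union of the examples obtained for each. □

**Proof of Proposition 10.** Suppose that $\mathcal F\not\to_{sr}ILP^+_{LTAS}$. By Theorem 2, some class $\mathcal K=Acc_{\mathcal F}(E)$ has an alternating chain of length 1, so $Q\cup K_0\in\mathcal K$ and $Q\notin\mathcal K$. Let $V$ be the finite set provided for $\mathcal K$ by the definition of ignoring multiplicities.

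We reduce from the $\Sigma_2^P$-complete problem of deciding whether a CNF formula $\varphi(\bar x,\bar y)$ becomes unsatisfiable under some assignment to $\bar y$. Let $B$ be the program $P(\varphi)$ from the proof of Proposition 7, with $m=1$ and without the choice rules for $\bar y$. Let $S_M$ consist of a fact for each variable in $\bar y$. The hypotheses $H\subseteq S_M$ then correspond to the assignments to $\bar y$.

Apply (F4) as in that proof. A member of $AS_V(Q)$ that satisfies $K_0$ has exactly one extension in $AS_V(B\cup H)$. A member that violates $K_0$ has one extension for each assignment to $\bar x$ that satisfies $\varphi$ under $H$. Extensions keep their types and scores. Deleting the new atoms is therefore a faithful surjection from $AS_V(B\cup H)$ onto $AS_V(Q\cup K_0)$ if $\varphi$ is unsatisfiable under $H$, and onto $AS_V(Q)$ otherwise. Hence $H$ is a solution of $\langle B,S_M,E\rangle$ exactly when it makes $\varphi$ unsatisfiable. □
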